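\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[body={6.5in,8in}]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\ty}{\tilde{\bm{y}}}
\newcommand{\f}{\bm{f}}
\newcommand{\hf}{\hat{\bm{f}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Rad}{\mathcal{R}_n}
\newcommand{\Lh}{\mathcal{L}_h}
\newcommand{\Lr}{\mathcal{L}_r}
\newcommand{\tLh}{\tilde{\mathcal{L}}_h}
\newcommand{\tLr}{\tilde{\mathcal{L}}_r}
\newcommand{\en}{\varepsilon_{n,\delta}}
\DeclareMathOperator{\sgn}{sgn}

\title{Short Proofs for Learning with Class-Conditional Multi-Label Noise}
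\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under class-conditional multi-label noise (CCMN), every label of an instance may be flipped, at a rate determined by its true value. Xie and Huang gave two unbiased estimators for this problem, together with estimation error bounds and consistency theorems for hamming loss and ranking loss. Their consistency proofs rest on earlier calibration theorems. In this paper, we give short direct proofs that use no calibration theorem. Unbiasedness follows from one substitution, and each consistency theorem follows from a comparison with an explicit predictor. For ranking loss we recover the whole guarantee, with the error bound halved and a sharp linear regret bound in place of an unspecified concave function. For hamming loss we recover it up to one constant, which we enlarge by a factor smaller than two; a counterexample shows that the original constant is incorrect.
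\end{abstract}

\section{Introduction}

Training labels are often wrong, and the chance of an error often depends on the true label. For a single binary label with known flip rates, Natarajan et al.\ \cite{NDRT} modify the loss so that its average over the noise equals the clean loss. One can then run empirical risk minimization on the corrupted sample.

Xie and Huang \cite{XH} carry this method over to multi-label data in their CCMN framework. Their main result says that the modified loss is unbiased, that its empirical minimizer has small excess surrogate risk, and that small excess surrogate risk implies small excess target risk. It is stated for a label-wise loss (the independent case: Lemma 1 and Theorems 2 and 3 of \cite{XH}) and for a pairwise loss (the dependent case: Lemma 2 and Theorems 4 and 5). The dependent case is the part that does not split into binary problems.

The proof of the dependent case in \cite{XH} solves a $4\times4$ linear system. It then imports from Gao and Zhou \cite{GZ} a transitivity property, a description of the Bayes rankers and a consistency theorem, and it obtains a regret bound from a general comparison result of Zhang \cite{Zhang}. The independent case relies on the theory of classification calibration \cite{BJM}.

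In this paper, we remove all of these steps. Both modified losses are the clean losses evaluated at a debiased label vector, so there is no system to solve. The ranking regret and its surrogate regret are given by one formula, so comparing them reduces to the monotonicity of the loss. The hamming regret is bounded by correcting the scores that have the wrong sign. The only learning-theoretic tools we quote are three textbook inequalities, which \cite{XH} also uses, and they enter only the estimation error bounds.

The paper contributes the following. Lemmas 1--2 and Theorems 2--5 are numbered as their counterparts in \cite{XH}.
\begin{itemize}
\item We give a short proof of the dependent case at full strength. It halves the error bound and yields a linear regret bound with the best constant. The combined guarantee also holds for arbitrarily correlated flips.
\item We give a short proof of the independent case, with an explicit regret bound. Theorem 2 of \cite{XH} is false as printed (Proposition~\ref{prop:counter}), and we prove it with a corrected constant. The correction is needed only for asymmetric noise.
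\end{itemize}

\section{Related Works}

The study of random label flips goes back to Angluin and Laird \cite{AL}. The binary unbiased estimator and its analysis by Rademacher complexity are from \cite{NDRT}. Patrini et al.\ \cite{PNNC} debias only the label-dependent part of a loss, and van Rooyen and Williamson \cite{vRW} invert general corruption operators. The closest work to our substitution is by Schultheis and Babbar \cite{SB}, who handle missing labels by expanding a loss in products of label indicators. Their binary error bound, presented as a correction of a bound of Natarajan et al., contains the one-sided case of our constant $\nu$. In \cite{SWBD}, the authors show that marginal noise rates do not in general suffice to debias a non-decomposable loss.

For convex margin losses, consistency was characterized by Bartlett, Jordan and McAuliffe \cite{BJM}. The tangent-line step in our proof of Theorem~\ref{thm:hcon} is theirs, and our $\xi$ is in essence the inverse of their $\psi$-transform. Writing it as an infimum of affine functions lets us skip the theory of that transform.

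For ranking loss, the consistency of symmetric pairwise surrogates is due to Gao and Zhou \cite{GZ}. Dembczy\'nski, Kot{\l}owski and H\"ullermeier \cite{DKH} show that the ranking regret depends only on the label marginals. We apply their cancellation to the surrogate as well, and combine it with the familiar fact that a rescaled sigmoid tends to a step. Charoenphakdee, Lee and Sugiyama \cite{CLS} prove, for symmetric losses, a linear regret bound in binary classification, consistency for AUC, and robustness to corrupted labels. Kanehira and Harada \cite{KH} use symmetric losses for multi-label ranking with missing labels. Mao, Mohri and Zhong \cite{MMZ} obtain linear bounds for the sigmoid loss in pairwise ranking with abstention.

\section{Formulation of CCMN}

Let $(\x,\y)$ be a random example with $\y\in\{-1,+1\}^q$, and write $I$ for the indicator function. The learner sees $n$ independent copies of $(\x,\ty)$, where the corrupted label vector satisfies
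\begin{equation}\tag{N1}
\Pr(\tilde y_j=-y_j\mid\x,\y)=\rho^j_{y_j},\qquad \rho^j_{+1}+\rho^j_{-1}<1,
\end{equation}
with known rates. We assume (N1) throughout. Lemma~\ref{lem:r} and Theorem~\ref{thm:rbound} also assume that
\begin{equation}\tag{N2}
\tilde y_j\text{ and }\tilde y_k\text{ are independent given }(\x,\y),\qquad j\ne k.
\end{equation}
Condition (N2) is implicit in \cite{XH}, where the transition probabilities of a label pair are written as products.

Put $\kappa_j=(1-\rho^j_{+1}-\rho^j_{-1})^{-1}$ and $d_j=|\rho^j_{+1}-\rho^j_{-1}|$. The clean indicators and the \emph{debiased labels} are
\[
b_j=I(y_j=+1),\qquad u_j=\kappa_j\big(I(\tilde y_j=+1)-\rho^j_{-1}\big).
\]
Condition (N1) says that $\Pr(\tilde y_j=+1\mid\x,\y)=\rho^j_{-1}+b_j/\kappa_j$, that is,
\begin{equation}\label{eq:mean}
\E[u_j\mid\x,\y]=b_j.
\end{equation}
Explicitly,
\begin{equation}\label{eq:values}
(u_j,\,1-u_j)=\begin{cases}
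\kappa_j\,(1-\rho^j_{-1},\ -\rho^j_{+1})&\text{if }\tilde y_j=+1,\\
\kappa_j\,(-\rho^j_{-1},\ 1-\rho^j_{+1})&\text{if }\tilde y_j=-1,
\end{cases}
\end{equation}
and hence
\begin{equation}\label{eq:size}
\max(|u_j|,|1-u_j|)\le\kappa_j,\qquad |u_j|+|1-u_j|\le\kappa_j(1+d_j).
\end{equation}

\section{Learning with CCMN}

After fixing notation and stating one general error bound, we treat the independent and dependent cases in turn. All proofs are in the appendix.

\subsection{Preliminaries}

For a score function $\f=(f_1,\dots,f_q)$, let $f_{jk}=f_j-f_k$. The hamming loss and the ranking loss are
\[
L_h(\f,\y)=\frac1q\sum_j I(\sgn f_j\ne y_j),\qquad
L_r(\f,\y)=\sum_{(j,k):\,y_j>y_k}s(f_{jk}),
\]
where $\sgn0=+1$ and $s(t)=I(t<0)+\frac12I(t=0)$. For any loss $L$, let $R_L(\f)=\E L(\f(\x),\y)$, and let $R_L^*$ be its infimum over all measurable $\f$. We call $R_L(\f)-R_L^*$ the regret.

\begin{definition}\label{def:con}
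A surrogate $\cL$ that is bounded below is consistent with $L$ if there is a non-negative, non-decreasing, concave function $\xi$ with $\xi(0)=\xi(0+)=0$ such that, for all distributions and all $\f$,
\[
R_L(\f)-R_L^*\le\xi\big(R_{\cL}(\f)-R_{\cL}^*\big).
\]
\end{definition}

The lower bound on $\cL$ is also part of the definition in \cite{GZ,XH}. That definition asks that, at each $\x$, the surrogate regret be bounded away from zero on scores that are not Bayes optimal. It follows from Definition~\ref{def:con} applied to a distribution concentrated at $\x$, because $L_h$ and $L_r$ then have only finitely many regret values. An unbiased modified loss has the same risk on noisy data as $\cL$ has on clean data, so it inherits the consistency of $\cL$.

Let $\F$ be a class of real functions and let $\cH\subseteq\F^q$ be the hypothesis class. As in \cite{XH}, minima over $\cH$ are taken to be attained and suprema to be measurable. Write $\hE$ for the sample mean. With independent uniform signs $\sigma_i$ and $\delta\in(0,1)$, put
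\[
\Rad(\F)=\E\sup_{f\in\F}\frac1n\sum_{i=1}^n\sigma_if(\x_i),\qquad
\en=\sqrt{\frac{\ln(1/\delta)}{2n}}.
\]
Both modified losses will have the form
\begin{equation}\label{eq:form}
\ell_{\f}(\x,\ty)=\sum_{a=1}^N\Big[\alpha_a(\ty)\,\phi\big(g_a^{\f}(\x)\big)+\beta_a(\ty)\,\phi\big(-g_a^{\f}(\x)\big)\Big],
\end{equation}
where the margins $g_a^{\f}$ are the $f_j$ or the $f_{jk}$. In all error bounds, $J$ is a symmetric interval, possibly $\mathbb R$, that contains the margins of every $\f\in\cH$. We assume that $|\phi(t)-\phi(t')|\le\Theta$ on $J$, which holds in particular if $0\le\phi\le\Theta$. As in the proofs of \cite{XH}, $K_\rho$ is a Lipschitz constant on $J$ for each summand $t\mapsto\alpha_a\phi(t)+\beta_a\phi(-t)$.

\begin{thm}\label{thm:erm}
Suppose that $|\alpha_a|+|\beta_a|\le M$ and that all margins $g_a^{\f}$ lie in a class $\cG$. If $\hf$ minimizes $\hE\ell_{\f}$ over $\cH$, then with probability at least $1-\delta$,
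\[
\E\ell_{\hf}-\min_{\f\in\cH}\E\ell_{\f}\le2NK_\rho\Rad(\cG)+2NM\Theta\,\en,
\]
where the expectations are over a fresh example.
\end{thm}

\subsection{Independent Case}

For $\bm v\in\mathbb R^q$, let
\[
\Lambda_h(\f,\bm v)=\sum_j\big[v_j\phi(f_j)+(1-v_j)\phi(-f_j)\big].
\]
The clean surrogate is $\Lh(\f,\y)=\sum_j\phi(y_jf_j)=\Lambda_h(\f,\bm b)$. We set $\tLh(\f,\ty)=\Lambda_h(\f,\bm u)$. By \eqref{eq:values}, its $j$-th summand is $\kappa_j[(1-\rho^j_{-\tilde y_j})\phi(\tilde y_jf_j)-\rho^j_{\tilde y_j}\phi(-\tilde y_jf_j)]$, so this is the estimator of \cite{XH}.

\begin{lemma}\label{lem:h}
For every $\phi$, we have $\E[\tLh(\f,\ty)\mid\x,\y]=\Lh(\f,\y)$.
\end{lemma}

\begin{thm}\label{thm:hbound}
Let $\nu=\max_j\kappa_j(1+d_j)$, and let $\hf$ minimize $\hE\tLh$ over $\cH$. With probability at least $1-\delta$,
\[
R_{\Lh}(\hf)-\min_{\f\in\cH}R_{\Lh}(\f)\le2qK_\rho\Rad(\F)+2q\nu\Theta\,\en.
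\]
\end{thm}

\begin{thm}\label{thm:hcon}
Let $\phi$ be convex and bounded below, with $\phi'(0)<0$. Then $\Lh$, and hence $\tLh$, is consistent with hamming loss. One may take
\[
\xi(r)=\inf_{t>0:\,B(t)>0}\frac{r/q+A(t)}{B(t)},\qquad
A(t)=\frac{\phi(t)+\phi(-t)}2-\phi(0),\quad B(t)=\frac{\phi(-t)-\phi(t)}2.
\]
\end{thm}

For example, $\xi(r)\le r/q$ for the hinge loss, and $\xi(r)=\sqrt{r/q}$ for the square loss.

The right-hand side printed in Theorem 2 of \cite{XH} is
\begin{equation}\label{eq:printed}
4qK_\rho\Rad(\F)+2q\,(\max\nolimits_j\kappa_j)\,\Theta\,\en.
\end{equation}
Theorem~\ref{thm:hbound} implies this bound when $\rho^j_{+1}=\rho^j_{-1}$ for all $j$. In general, our first term is half as large, and our second term is larger by a factor less than two. The bounded-difference step in \cite{XH} varies the label of an example but keeps its features fixed, and the resulting constant is too small.

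\begin{prop}\label{prop:counter}
For every $q\ge1$, there are a problem satisfying (N1), a convex $\phi$ with $0\le\phi\le\Theta$ on $J$, and values of $n$ and $\delta$ for which the estimation error exceeds \eqref{eq:printed} with probability greater than $\delta$.
\end{prop}

For $q\ge2$, the example flips the labels together, which the noise model of \cite{XH} allows. We do not decide whether \eqref{eq:printed} holds under the extra assumptions that $q\ge2$ and the flips are independent.

\subsection{Dependent Case}

For $\bm v\in\mathbb R^q$, let
\[
\Lambda_r(\f,\bm v)=\sum_{j<k}\big[v_j(1-v_k)\,\phi(f_{jk})+v_k(1-v_j)\,\phi(-f_{jk})\big].
\]
The clean surrogate is $\Lr(\f,\y)=\sum_{y_j>y_k}\phi(f_{jk})=\Lambda_r(\f,\bm b)$.\footnote{A second expression for $\Lr$ in \cite{XH} adds $\phi(0)$ for each pair with $y_j=y_k$. This term does not depend on $\f$ and changes no risk difference.} We set $\tLr(\f,\ty)=\Lambda_r(\f,\bm u)$. Multiplying the entries of \eqref{eq:values} gives exactly the four cases that define the estimator of \cite{XH}. For instance, at $(\tilde y_j,\tilde y_k)=(+1,-1)$ the summand is
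\[
\kappa_j\kappa_k\big[(1-\rho^j_{-1})(1-\rho^k_{+1})\phi(f_{jk})+\rho^j_{+1}\rho^k_{-1}\phi(-f_{jk})\big].
\]

\begin{lemma}\label{lem:r}
Under (N2), for every $\phi$, we have $\E[\tLr(\f,\ty)\mid\x,\y]=\Lr(\f,\y)$.
\end{lemma}

\begin{thm}\label{thm:rbound}
Assume (N2). Let $\mu=\max_j\kappa_j^2(1+d_j)$, and let $\hf$ minimize $\hE\tLr$ over $\cH$. With probability at least $1-\delta$,
\[
R_{\Lr}(\hf)-\min_{\f\in\cH}R_{\Lr}(\f)\le2q(q-1)K_\rho\Rad(\F)+q(q-1)\mu\Theta\,\en.
\]
\end{thm}

\begin{thm}\label{thm:rcon}
Let $\phi$ be non-increasing, non-constant and bounded below, with $\phi(t)+\phi(-t)=2\phi(0)$. Then $c=\phi(0)-\inf\phi$ is positive, and every $\f$ satisfies
\[
R_{L_r}(\f)-R_{L_r}^*\le\frac1c\big(R_{\Lr}(\f)-R_{\Lr}^*\big).
\]
Thus $\Lr$, and hence $\tLr$, is consistent with ranking loss. If $\phi$ is continuous at $0$ and $q\ge2$, the constant $1/c$ is best possible.
\end{thm}

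The bound in Theorem~\ref{thm:rbound} is half of the bound in \cite{XH}, with the same $\mu$. It therefore implies that bound even if one assumes only $|\phi|\le\Theta$. Theorem~\ref{thm:rcon} needs no differentiability; the hypothesis $\phi'(0)<0$ of \cite{XH} implies that $\phi$ is non-constant.

Together, the two theorems bound the ranking regret of $\hf$. For this conclusion, the symmetry of $\phi$ makes (N2) unnecessary and replaces $\mu$ by $\nu\le\mu$.

\begin{cor}\label{cor:main}
Let $\phi$ be as in Theorem~\ref{thm:rcon}, and let $\hf$ minimize $\hE\tLr$ over $\cH$. Under (N1) alone, with probability at least $1-\delta$,
\[
R_{L_r}(\hf)-R_{L_r}^*\le\frac1c\Big(\min_{\f\in\cH}R_{\Lr}(\f)-R_{\Lr}^*\Big)+2q(q-1)\Big(\frac{K_\rho}{c}\Rad(\F)+\nu\,\en\Big).
\]
\end{cor}

In particular, the ranking risk of $\hf$ tends in probability to the Bayes risk whenever the approximation error and $K_\rho\Rad(\F)$ tend to zero as $n\to\infty$. Theorems~\ref{thm:hbound} and \ref{thm:hcon} give the same conclusion for hamming loss when $\Theta$ stays bounded.

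\section{Partial Multi-Label Learning with CCMN}

In partial multi-label learning, only irrelevant labels are flipped, so $\rho^j_{+1}=0$ and $\rho^j_{-1}=\rho^j$. The debiased label $u_j$ equals $1$ for a candidate label and $-\rho^j/(1-\rho^j)$ otherwise. Substituting these values into $\Lambda_h$ and $\Lambda_r$ gives the two uPML objectives of \cite{XH}. Since $d_j=\rho^j$, our bounds specialize as follows.

\begin{cor}
Let $\rho=\max_j\rho^j$. For the uPML objectives with $\phi(t)=(1-t)^2$ and margins in $[-1,1]$, Theorems~\ref{thm:hbound} and \ref{thm:rbound} hold with
\[
\Theta=4,\qquad \nu=\frac{1+\rho}{1-\rho},\qquad \mu=\frac{1+\rho}{(1-\rho)^2}.
\]
\end{cor}

These constants involve the largest noise rate, whereas Corollary 1 of \cite{XH} is printed with the smallest.

\section{Conclusion}

We have proved the guarantees for the two CCMN estimators without case analysis or calibration theorems. The estimators are clean losses evaluated at debiased labels, one deviation bound covers both, and consistency follows by comparison with explicit predictors. The argument strengthens the guarantee for ranking loss and corrects one constant in the guarantee for hamming loss. We leave open the best value of that constant under independent flips.

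\appendix

\section{Proof for Theorem \ref{thm:erm}}

We use three standard inequalities.
\begin{itemize}
\item \emph{Bounded differences} \cite{McD}. If changing one of $n$ independent arguments changes $\Phi$ by at most $C/n$, then $\Phi\le\E\Phi+C\en$ with probability at least $1-\delta$.
\item \emph{Symmetrization} \cite[Lemma 26.2]{SSBD}. For a class $\mathcal A$ of bounded functions of an example, $\E\sup_{h\in\mathcal A}(\E h-\hE h)\le2\Rad(\mathcal A)$.
\item \emph{Contraction} \cite[Lemma 26.9]{SSBD}. If $h_1,\dots,h_n$ are $K$-Lipschitz on $J$ and $T\subseteq J^n$, then $\E_\sigma\sup_{\bm t\in T}\sum_i\sigma_ih_i(t_i)\le K\,\E_\sigma\sup_{\bm t\in T}\sum_i\sigma_it_i$.
\end{itemize}

\begin{proof}
Let $\f^\circ$ minimize $\E\ell_{\f}$ over $\cH$, and put $D_{\f}=\ell_{\f}-\ell_{\f^\circ}$. Since $\hE D_{\hf}\le0$,
\[
\E D_{\hf}\le\Phi:=\sup_{\f\in\cH}\big(\E D_{\f}-\hE D_{\f}\big).
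\]
By \eqref{eq:form}, $|D_{\f}|\le NM\Theta$. Changing one example therefore changes $\Phi$ by at most $2NM\Theta/n$, so $\Phi\le\E\Phi+2NM\Theta\en$ with probability at least $1-\delta$. The contribution of $\ell_{\f^\circ}$ to $\Phi$ has mean zero. Symmetrization, followed by contraction on each of the $N$ summands, gives
\[
\E\Phi\le2\Rad(\{\ell_{\f}:\f\in\cH\})\le2NK_\rho\Rad(\cG).\qedhere
\]
\end{proof}

\section{Proof for Lemma \ref{lem:h}}

\begin{proof}
The function $\Lambda_h(\f,\bm v)$ is affine in $\bm v$, so the claim follows from \eqref{eq:mean}.
\end{proof}

\section{Proof for Theorem \ref{thm:hbound}}

\begin{proof}
By Lemma~\ref{lem:h}, $\E\tLh(\f,\ty)=R_{\Lh}(\f)$. By \eqref{eq:size}, Theorem~\ref{thm:erm} applies with $N=q$, $\cG=\F$ and $M=\nu$.
\end{proof}

\section{Proof for Theorem \ref{thm:hcon}}

\begin{proof}
We may assume that $R_{\Lh}(\f)$ is finite. Let $m_j=\E[y_j\mid\x]$, and let $w_j=I(m_j\sgn f_j<0)$ mark the scores of the wrong sign. Label $j$ is misclassified with conditional probability $(1-m_j\sgn f_j)/2$, so
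\[
R_{L_h}(\f)-R_{L_h}^*=\frac1q\,\E\sum_jw_j|m_j|.
\]
Where $w_j=1$ we have $m_jf_j\le0$, and the tangent to $\phi$ at $0$ gives
\[
\E[\phi(y_jf_j)\mid\x]\ge\phi(0)+\phi'(0)m_jf_j\ge\phi(0).
\]
Fix $t>0$, and form $\f'$ by replacing each such score with $t\sgn m_j$. The new score has conditional loss $\phi(0)+A(t)-|m_j|B(t)$. Since $A(t)\ge0$ by convexity,
\begin{align*}
R_{\Lh}(\f)-R_{\Lh}^*\ge R_{\Lh}(\f)-R_{\Lh}(\f')
&\ge\E\sum_jw_j\big(|m_j|B(t)-A(t)\big)\\
&\ge qB(t)\big(R_{L_h}(\f)-R_{L_h}^*\big)-qA(t).
\end{align*}
Dividing by $qB(t)$ when $B(t)>0$ and taking the infimum over $t$ gives the regret bound.

As $t\downarrow0$, we have $B(t)/t\to-\phi'(0)>0$ and $A(t)/t\to0$. Thus $\xi$ is the infimum of a non-empty family of non-negative increasing affine functions on $[0,\infty)$, whose intercepts $A(t)/B(t)$ come arbitrarily close to $0$. It is therefore non-negative, non-decreasing and concave, with $\xi(0)=\xi(0+)=0$.
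\end{proof}

\section{Proof for Proposition \ref{prop:counter}}

\begin{proof}
Take $\tau>0$ and $n>\tau^2$. Let $x\in\{-1,+1\}$ have mean $\tau/\sqrt n$, and let $\y=(1,\dots,1)$. Take $\rho^j_{+1}=\frac12$ and $\rho^j_{-1}=0$, with one fair coin flipping all labels of an example. Let $\F=\{x\mapsto x,\ x\mapsto-x\}$, $\cH=\F^q$, $J=[-1,1]$ and $\phi(t)=(1-t)_+/2$.

The variable $z=2u_j-1$ is the same for all $j$. It is uniform on $\{3,-1\}$ and independent of $x$, and the $j$-th summand of $\tLh$ is $(1-zf_j)/2$. Hence $\kappa_j=2$, $\Theta=1$, $K_\rho=\frac32$ and $\Rad(\F)=\frac1n\E|\sum_i\sigma_i|\le1/\sqrt n$. For $\delta=e^{-\tau^2/9}$, the bound \eqref{eq:printed} is at most
\[
\frac q{\sqrt n}\Big(6+\frac{\sqrt8}3\,\tau\Big),
\]
which is less than $q\tau/\sqrt n$ when $\tau$ is large.

If $\sum_iz_ix_i<0$, the empirical minimizer chooses $-x$ in every coordinate, and its estimation error is exactly $q\tau/\sqrt n$. The variable $zx$ is bounded by $3$, with mean $\tau/\sqrt n$ and second moment $5$. By the central limit theorem for bounded triangular arrays, the probability of this event tends to $\Pr(G>\tau/\sqrt5)$ as $n\to\infty$, where $G$ is standard normal. As $\tau\to\infty$, this limit is $e^{-(1+o(1))\tau^2/10}$, which eventually exceeds $\delta$. It remains to choose $\tau$ large and then $n$ large.
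\end{proof}

\section{Proof for Lemma \ref{lem:r}}

\begin{proof}
By (N2) and \eqref{eq:mean}, $\E[u_j(1-u_k)\mid\x,\y]=b_j(1-b_k)$ for $j\ne k$. These are the coefficients in $\Lambda_r$.
\end{proof}

\section{Proof for Theorem \ref{thm:rbound}}

\begin{proof}
By Lemma~\ref{lem:r}, $\E\tLr(\f,\ty)=R_{\Lr}(\f)$. Name the two indices of a pair so that $\kappa_k\le\kappa_j$. Then \eqref{eq:size} gives
\[
|u_j(1-u_k)|+|u_k(1-u_j)|\le\kappa_k\big(|u_j|+|1-u_j|\big)\le\kappa_j^2(1+d_j)\le\mu.
\]
The margins lie in $\cG=\{f-f':f,f'\in\F\}$, and $\Rad(\cG)=2\Rad(\F)$ because the signs $\sigma_i$ are symmetric. Apply Theorem~\ref{thm:erm} with $N=q(q-1)/2$ and $M=\mu$.
\end{proof}

\section{Proof for Theorem \ref{thm:rcon}}

\begin{proof}
By symmetry, $\phi$ takes values in $[\phi(0)-c,\phi(0)+c]$. So $\phi$ is bounded, and $c>0$ because $\phi$ is non-constant. Substituting $\phi(-t)=2\phi(0)-\phi(t)$ into $\Lambda_r$ gives
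\begin{equation}\label{eq:linear}
\Lambda_r(\f,\bm v)=C(\bm v)+\sum_{j<k}(v_j-v_k)\,\phi(f_{jk}),
\end{equation}
where $C(\bm v)$ does not depend on $\f$. Let $\eta_j=\Pr(y_j=+1\mid\x)$. Take expectations in \eqref{eq:linear} at $\bm v=\bm b$, and use the symmetry again on the pairs with $\eta_j<\eta_k$. This shows that $R_{\Lr}(\f)$ differs by a constant, independent of $\f$, from
\[
Q_\phi(\f)=\E\sum_{j,k}(\eta_j-\eta_k)_+\big(\phi(f_{jk})-\inf\phi\big).
\]
Now $Q_\phi\ge0$, and $Q_\phi(t\bm\eta)\to0$ as $t\to\infty$ by bounded convergence. Hence
\[
R_{\Lr}(\f)-R_{\Lr}^*=Q_\phi(\f).
\]
The step function $s$ satisfies the same hypotheses as $\phi$, has infimum $0$, and turns $\Lr$ into $L_r$. So the same formula gives $R_{L_r}(\f)-R_{L_r}^*=Q_s(\f)$. Finally, monotonicity gives
\[
\phi(t)-\inf\phi\ \ge\ c\,I(t\le0)\ \ge\ c\,s(t),
\]
and therefore $Q_\phi\ge c\,Q_s$, as claimed.

For sharpness, take a distribution whose marginals $\eta_j$ are not all equal, and let $\f=-t\bm\eta$ with $t\downarrow0$. Then $Q_s(\f)=\E\sum_{j,k}(\eta_j-\eta_k)_+>0$, and $Q_\phi(\f)/Q_s(\f)\to c$ by continuity at $0$.
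\end{proof}

\section{Proof for Corollary \ref{cor:main}}

\begin{proof}
By \eqref{eq:linear}, $\hf$ minimizes the sample mean of $\ell_{\f}=\sum_{j<k}(u_j-u_k)\phi(f_{jk})$. Its summands differ from those of $\tLr$ by terms free of $\f$, so they are $K_\rho$-Lipschitz. As $\ell_{\f}$ is linear in $\bm u$, equations \eqref{eq:mean} and \eqref{eq:linear} show, without (N2), that $\E\ell_{\f}-R_{\Lr}(\f)$ does not depend on $\f$. By \eqref{eq:size}, $|2u_j-1|\le\nu$ for every $j$, so $|u_j-u_k|\le\nu$. Apply Theorem~\ref{thm:erm} with $N=q(q-1)/2$, $M=\nu$, $\Theta=2c$ and $\Rad(\cG)=2\Rad(\F)$, and then apply Theorem~\ref{thm:rcon}.
\end{proof}

\end{document}
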